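\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\GMM}{\mathsf{GMM}}
\newcommand{\ea}{\varepsilon_{\mathsf{apprx}}}
\newcommand{\es}{\varepsilon_{\mathsf{score}}}
\newcommand{\Sa}{S_{\mathsf{apprx}}}
\newcommand{\Ss}{S_{\mathsf{score}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Removing the dimension from the approximation error\\ of diffusion models for Gaussian mixtures}
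\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The denoising diffusion probabilistic model (DDPM) samples an isotropic Gaussian mixture in a number of steps that does not depend on the dimension $d$. When the target is only within total variation (TV) distance $\ea$ of such a mixture, however, existing guarantees contain an error term of order $\sqrt{d\,\ea}$, and so are vacuous unless $\ea\ll1/d$. We reduce this term to $\widetilde O(d^{1/4}\ea)$ for the same sampler, schedule and assumptions. We then show that one random shift of the noise schedule removes the dimension completely. With $K$ components, $T$ steps and score error $\es$, the TV error is at most a constant times
\[
\frac{\log (2K)\log T}{T}+\es\sqrt{\log T}+\ea\log\frac{e}{\ea}.
\]
The last term is optimal up to the logarithm. Neither result requires score clipping or any moment of the target. Both also control the whole sampling trajectory, and for that stronger conclusion we prove that a fixed schedule must lose a power of $d$.
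\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models generate data by removing noise in many small steps. The best known example is the DDPM sampler of \citet{ho}, which is routinely run with far fewer steps than the dimension of the data. One proposed explanation is that realistic targets are close to distributions with simple latent structure. A basic model of such structure is the isotropic Gaussian mixture model (GMM)
\begin{equation}\label{eq:gmm}
q=\sum_{k=1}^K\pi_k\,\cN(\mu_k,I_d).
\end{equation}
No real data distribution is exactly of this form. The explanation is therefore only as good as the amount of misspecification it tolerates, and that tolerance is the subject of this paper.

\subsection{Diffusion models and iteration complexity}

Following \citet{chen}, convergence theory usually treats the learned score as given and asks how many steps $T$ are needed to reach accuracy $\varepsilon$. For general targets, $\widetilde O(d/\varepsilon^2)$ steps give KL divergence $\varepsilon^2$ \citep{benton}, and $\widetilde O(d/\varepsilon)$ steps were later shown to suffice in TV \citep{liyan} and in KL \citep{jain}. Under a relaxed smoothness condition the factor $d$ improves to $\sqrt d$ \citep{jiao}. If the support has low intrinsic dimension, that dimension replaces $d$ \citep{liyan,liang}.

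\subsection{Sampling from approximate GMMs}

Our starting point is the theorem of \citet{lcw}. For a target $X_0$ within TV distance $\ea$ of \eqref{eq:gmm}, they bound the error of the DDPM output $Y_1$, computed with clipped scores, by
\begin{equation}\label{eq:lcw}
\TV(X_0,Y_1)\lesssim\frac{\log^2(KT)\log^2T}{T}+\es\sqrt{\log T}+\sqrt{d\,\ea}\,\log^{3/2}(dT).
\end{equation}
\citet{ab} have since replaced the dependence on $K$ by a mutual information, but their approximation term is again $\sqrt{d\,\ea}$ up to logarithms. In both results the step count is free of $d$ while the admissible class of targets is not. In dimension $10^6$, altering one millionth of the mass already makes \eqref{eq:lcw} trivial. This leads to the following question.
\begin{center}
\emph{Can DDPM tolerate an amount of misspecification that does not shrink with the dimension?}
\end{center}

\paragraph{Overview of the contributions.}
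We improve \eqref{eq:lcw} in its own setting, and we answer the question affirmatively for a schedule that is shifted by one uniform random variable. Up to logarithmic factors, the comparison is as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
 & schedule & approximation term & $\ea$ allowed at accuracy $\varepsilon$\\
\midrule
earlier work & fixed & $\sqrt{d\,\ea}$ & $\varepsilon^2/d$\\
Theorem~\ref{thm:fixed} & fixed & $d^{1/4}\ea$ & $\varepsilon/d^{1/4}$\\
Theorem~\ref{thm:shift} & randomly shifted & $\ea$ & $\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}
The bound of Theorem~\ref{thm:shift} does not contain $d$, even inside a logarithm. Theorem~\ref{thm:lower} shows that the order $\ea$ cannot be improved, and that the shift is necessary for dimension-free stability of the trajectory. As a secondary improvement, the numerator of the first term in \eqref{eq:lcw} becomes $\log(2K)\log T$.

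\subsection{Further related work}

\paragraph{Dimension-free discretization bounds.}
Information-theoretic bounds on the pathwise KL error are given by \citet{reeves}, \citet{abz}, \citet{ab} and \citet{wainwright}. \citet{gatmiry} obtain high accuracy with a different sampler, whose cost depends on an effective radius of the target. \citet{iguchi} treat separated mixtures with nearly low-rank covariances.

\paragraph{Comparing scores, and randomized time points.}
Bounds on the score difference of two Gaussian convolutions in terms of their Hellinger distance are a standard tool in empirical Bayes theory \citep{jiang,saha}. They are mean-square bounds and depend on the dimension. Random evaluation times are familiar from the randomized midpoint method \citep{shen}, and \citet{fu} use a randomly shifted grid to match a time-integrated score loss. We use the same device for another purpose, namely to control misspecification.

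\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\phi_v$ for the density of $\cN(0,vI_d)$, and $G$ for a standard Gaussian vector independent of the other variables in the same expression. We set $\TV(P,Q)=\sup_A|P(A)-Q(A)|$ and $a\wedge b=\min\{a,b\}$. Divergences between random vectors refer to their laws. The relation $f\lesssim g$ means $f\le Cg$, where $C$ depends at most on the constants $c_0,c_1,c_R$ of Section~\ref{sec:results}. The notation $\widetilde O(\cdot)$ also hides logarithmic factors.

\section{Preliminaries on diffusion models}

Let $p$ be the target law on $\R^d$. A schedule is a sequence $1=\tau_0>\tau_1>\dots>\tau_T>0$. Put $\alpha_t=\tau_t/\tau_{t-1}$, so that $\tau_t$ is the cumulative product usually written $\overline\alpha_t$, and put $\Delta_t=\tau_{t-1}-\tau_t$. The forward process has marginals
\[
X_t=\sqrt{\tau_t}\,X_0+\sqrt{1-\tau_t}\,G,\qquad X_0\sim p .
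\]

\paragraph{Scores.}
For $t\ge1$ the vector $X_t$ has a smooth positive density, and $s_t^\star$ denotes the gradient of its logarithm. The sampler is given measurable estimates $s_t:\R^d\to\R^d$ of these scores.

\paragraph{The DDPM sampler.}
With independent standard Gaussian vectors $Y_T,Z_T,\dots,Z_2$, the sampler computes
\begin{equation}\label{eq:ddpm}
Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+(1-\alpha_t)s_t(Y_t)\big)+\sqrt{1-\alpha_t}\,Z_t,\qquad t=T,\dots,2,
\end{equation}
and returns $Y_1$. We call $Y=(Y_T,\dots,Y_1)$ the trajectory. We write $X_t^\GMM$ for the forward process started from the mixture $q$, and $Y^\GMM$ for the trajectory of \eqref{eq:ddpm} driven by the exact scores of $X_t^\GMM$. These two processes appear only in the analysis, and the sampler does not know $q$.

\section{Main results}\label{sec:results}

The first assumption is that of \citet{lcw}. The second is implied by theirs, which omits the weights $1-\tau_t$.

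\begin{assumption}\label{as:target}
There is a mixture $q$ of the form \eqref{eq:gmm} with $\TV(p,q)\le\ea\le1$ and $\max_k\|\mu_k\|\le T^{c_R}$, where $c_R>0$ is a constant.
\end{assumption}

\begin{assumption}\label{as:score}
The estimates satisfy
$\frac1T\sum_{t=1}^T(1-\tau_t)\,\E\|s_t(X_t)-s_t^\star(X_t)\|^2\le\es^2$.
\end{assumption}

\paragraph{Convergence on a fixed schedule.}
Fix constants $c_0\ge2c_R+2$ and $c_1\ge1$. Throughout, $T\ge4$ is large enough that $h\coloneqq c_1(\log T)/T\le1$. We consider any schedule with
\begin{equation}\label{eq:schedule}
\tau_T\le T^{-c_0},\qquad 1-\tau_1\le T^{-c_0},\qquad \Delta_t\le h\,\tau_t(1-\tau_t)\quad(2\le t\le T).
\end{equation}
The schedule of \citet{lcw} has $\tau_T=T^{-c_0}$, $\Delta_t=h\tau_t(1-\tau_t)$ and $c_1>4c_0$. It satisfies \eqref{eq:schedule} by their Lemma~1. In the bounds below, terms containing $\ea$ are read as zero when $\ea=0$.

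\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{as:target}--\ref{as:score}, for every schedule obeying \eqref{eq:schedule},
\[
\TV(X_0,Y_1)\lesssim\frac{\log(2K)\log T}{T}+\es\sqrt{\log T}+d^{1/4}\,\ea\log^{3/2}\!\Big(\frac e\ea\Big)\sqrt{\log T}.
\]
The same bound holds for $\TV(Y,Y^\GMM)$.
\end{theorem}

Up to a constant, each term is at most the corresponding term of \eqref{eq:lcw}. The ratio of the third terms is $O\big(d^{-1/4}\sqrt{\ea}\log^{3/2}(e/\ea)\big)$. Clipping is not needed, although the theorem remains true with it (Remark~\ref{rem:clip}).

\paragraph{Convergence on a randomly shifted schedule.}
Let $\sigma(\theta)=1/(1+e^{-\theta})$ and take $c_1=8c_0$. Draw $U\sim\mathsf{Unif}[0,1]$ once, independently of everything else, and set
\begin{equation}\label{eq:shift}
\tau_t=\sigma(\theta_t),\qquad \theta_t=-c_0\log T+(T-1-t+U)\,\delta,\qquad \delta=\frac{2c_0\log T}{T-2},\qquad 1\le t\le T.
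\end{equation}
This is the uniform grid in log signal-to-noise ratio, moved by a random fraction of one step. It does not depend on $d$, $K$ or $\ea$.

We now let $s_t=s(\cdot,\tau_t)$ for a jointly measurable estimate $s$, and we include the average over $U$ in the left side of Assumption~\ref{as:score}. That left side is then the usual continuous-time excess loss for noise prediction, with the log signal-to-noise ratio drawn uniformly from an interval of length $T\delta$.

\begin{theorem}\label{thm:shift}
Under Assumptions~\ref{as:target}--\ref{as:score}, the sampler \eqref{eq:ddpm} with schedule \eqref{eq:shift} satisfies
\[
\E_U\,\TV(X_0,Y_1)\lesssim\frac{\log(2K)\log T}{T}+\es\sqrt{\log T}+\ea\log\frac e\ea ,
\]
where the distance is computed conditionally on $U$. The same bound holds for $\E_U\,\TV(Y,Y^\GMM)$.
\end{theorem}

By convexity, the bound also holds for the unconditional law of $Y_1$. By Markov's inequality, ten times the bound holds for at least $90\%$ of the shifts. With accurate scores, $\widetilde O(\log(2K)/\varepsilon)$ steps therefore give accuracy $O(\varepsilon)$ for every target within TV distance $\varepsilon/\log(e/\varepsilon)$ of a mixture, in every dimension. The part of the target that differs from the mixture may be singular or have no finite moments.

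\paragraph{Lower bounds.}
The next result describes two limits on further improvement.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $\ea\in(0,1/2]$ and $q=\cN(0,I_d)$, and suppose that the scores are exact.
\begin{enumerate}
\item[(a)] There is a target with $\TV(p,q)\le\ea$ such that $\TV(X_0,Y_1)\ge\ea$ for every schedule.
\item[(b)] For every fixed schedule obeying \eqref{eq:schedule}, there is a target with $\TV(p,q)\le\ea$ such that
\[
\TV(Y,Y^\GMM)\ge c\min\big\{1,\;d^{c}\ea/\sqrt T\big\}.
\]
\end{enumerate}
\end{theorem}

Part (a) is elementary and shows that the last term of Theorem~\ref{thm:shift} is sharp up to its logarithm. Part (b) shows that the trajectory bound of Theorem~\ref{thm:shift} fails for every such fixed schedule, even if powers of $\log d$ are allowed. It is not a lower bound on the error of the output $Y_1$ alone.

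\paragraph{Why the dimension disappears.}
Toss a fair coin to choose between $p$ and $q$, and watch the corresponding exact reverse process. The posterior bias $w$ of the coin is a bounded martingale with $\E|w|\le\ea$. While $|w|\le1/2$, its quadratic variation is comparable to the time integral of the squared score difference. This integral is therefore small in probability, whatever the dimension.

The sampler sees a Riemann sum in place of the integral. A fixed grid can land on a narrow peak of the integrand, and bounding the height of such peaks costs the factor $d^{1/4}$. A shifted grid recovers the integral on average.

\paragraph{Comparison with earlier analyses.}
\citet{lcw} bound the difference between the scores of $p$ and $q$ in mean square and then apply Pinsker's inequality. The first step costs a factor $d$ and the second a square root. We prove a tail bound of order $\ea/z$ for the accumulated score difference, in the spirit of the weak-type inequality of \citet{burkholder}, and pass to TV directly.

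This tail bound holds along the exact reverse process, so it must be transferred to the sampler. The available TV bound between these two path laws is only of order $T^{-1/2}$. Small expectations, however, transfer at the cost of the \emph{squared} Hellinger distance, which preserves the rate $1/T$.

For the exact mixture we adapt known methods. The bound on paths is the argument of \citet{reeves} and \citet{ab}. The bound on the output uses a deterministic transport followed by noise, as in \citet{lijiao}, \citet{jain} and \citet{jiao}.

\section{Analysis}

This section proves Theorems~\ref{thm:fixed} and~\ref{thm:shift} together. The lemmas and Theorem~\ref{thm:lower} are proved in the appendices. Sums over $t$ run from $2$ to $T$.

\subsection{Preliminaries}

We use two properties of the shifted schedule.

\begin{lemma}\label{lem:shift}
The schedule \eqref{eq:shift} obeys \eqref{eq:schedule} for every value of $U$. For every measurable $g\ge0$,
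\[
\E_U\sum_t\Delta_t\,g(\tau_t)\le2\int_0^1g(\tau)\dd\tau .
\]
\end{lemma}

In Steps 1--3 we may therefore fix an arbitrary schedule obeying \eqref{eq:schedule}.

Let $\beta$ be a standard Brownian bridge on $[0,1]$, independent of $X_0$, and set $\xi_\tau=\tau X_0+\beta_\tau$. This is the process of \citet{follmer}. Let $P$ and $Q$ be its laws when $X_0\sim p$ and $X_0\sim q$, and let $p_\tau$ and $q_\tau$ be the densities of $\xi_\tau$ for $0<\tau<1$. Define the drifts
\[
b_\tau=\nabla\log(p_\tau/\phi_\tau),\qquad m_\tau=\nabla\log(q_\tau/\phi_\tau).
\]
We record three standard facts, none of which needs a moment of $p$.
\begin{enumerate}
\item[(F1)] We have $\TV(P,Q)\le\ea$ by data processing. Under $P$, the vector $\xi_{\tau_t}$ has the law of $\sqrt{\tau_t}X_t$. Hence $b_{\tau_t}(\sqrt{\tau_t}\,x)=(x+s_t^\star(x))/\sqrt{\tau_t}$, and likewise for $Q$ and $m$.
\item[(F2)] On $[0,\tau]$ with $\tau<1$, the law $P$ has density $(p_\tau/\phi_\tau)(\xi_\tau)$ with respect to Wiener measure, and likewise for $Q$. Indeed, the bridge ending at $y$ has density $\phi_{1-\tau}(y-\xi_\tau)/\phi_1(y)$, and one averages over $y$.
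\item[(F3)] Under $Q$ we may write $\xi_\tau=\tau\mu+B_\tau$, where $\mu=\mu_k$ with probability $\pi_k$ and $B_\tau=\tau G+\beta_\tau$ is an independent Brownian motion. Consequently $m_\tau(x)=\E[\mu\mid\xi_\tau=x]$.
\end{enumerate}

\subsection{Step 1: Rewriting the samplers as Euler chains}

Define $\wh b_t$ by $\wh b_t(\sqrt{\tau_t}\,x)=(x+s_t(x))/\sqrt{\tau_t}$, and let $y_t=\sqrt{\tau_t}\,Y_t$. Since $1-\alpha_t=\Delta_t/\tau_{t-1}$, multiplying \eqref{eq:ddpm} by $\sqrt{\tau_{t-1}}$ gives
\begin{equation}\label{eq:euler}
y_T\sim\cN(0,\tau_TI_d),\qquad y_{t-1}=y_t+\Delta_t\,\wh b_t(y_t)+\sqrt{\Delta_t}\,Z_t .
\end{equation}
This correspondence between DDPM and the F\"ollmer process is described by \citet{koike}. Let $\wh P$ be the law of $(y_T,\dots,y_1)$, and let $\wh Q$ be its law when $\wh b_t$ is replaced by $m_{\tau_t}$. Then $\TV(Y,Y^\GMM)=\TV(\wh P,\wh Q)$.

Comparing the mixtures component by component gives
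\[
\TV(X_0^\GMM,X_1^\GMM)\le(1-\sqrt{\tau_1})\max_k\|\mu_k\|\le T^{-2}.
\]
The triangle inequality now yields
\begin{equation}\label{eq:decomp}
\TV(X_0,Y_1)\le\ea+T^{-2}+\TV(X_1^\GMM,Y_1^\GMM)+\TV(\wh P,\wh Q).
\end{equation}

\subsection{Step 2: Bounding the discretization error}

For the exact mixture we need a first-order bound on the path and a second-order bound on the output. Let $Q^\circ$ be the law of $(\xi_{\tau_T},\dots,\xi_{\tau_1})$ under $Q$, and let $\mathcal I=I(\mu;\mu+G)\le\log K$ denote mutual information.

\begin{lemma}\label{lem:disc}
We have
\begin{align}
\KL(Q^\circ\,\|\,\wh Q)&\le T^{-2}+h\,\mathcal I,\label{eq:path}\\
\KL(X_1^\GMM\,\|\,Y_1^\GMM)&\lesssim T^{-2}+h^2\log^2(2K).\label{eq:marginal}
\end{align}
\end{lemma}

By \eqref{eq:marginal} and Pinsker's inequality, the third term of \eqref{eq:decomp} is $O(h\log(2K))$. It remains to bound $\TV(\wh P,\wh Q)$.

\subsection{Step 3: Separating the score estimation error}

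The following comparison replaces Pinsker's inequality. It places both the square root and a truncation inside the expectation.

\begin{lemma}\label{lem:compare}
Let $S=\sum_t\Delta_t\|\wh b_t(y_t)-m_{\tau_t}(y_t)\|^2$. Then $\TV(\wh P,\wh Q)\le4\,\E_{\wh Q}[\sqrt S\wedge1]$.
\end{lemma}

For $a,a'\ge0$ we have $a\le2a'+2(\sqrt a-\sqrt{a'})^2$. Apply this to the densities of $\wh Q$ and $Q^\circ$. For every function $F$ with values in $[0,1]$, we obtain
\begin{equation}\label{eq:transfer}
\E_{\wh Q}F\le2\E_{Q^\circ}F+2\int\Big(\sqrt{\mathrm d\wh Q}-\sqrt{\mathrm dQ^\circ}\Big)^2\le2\E_{Q^\circ}F+2\,\KL(Q^\circ\,\|\,\wh Q).
\end{equation}
We take $F=\sqrt S\wedge1$. On the exact path, where $y_t=\xi_{\tau_t}$, the triangle inequality gives $\sqrt S\le\sqrt{\Ss}+\sqrt{\Sa}$ with
\[
\Ss=\sum_t\Delta_t\|(\wh b_t-b_{\tau_t})(\xi_{\tau_t})\|^2,\qquad
\Sa=\sum_t\Delta_t\|(b_{\tau_t}-m_{\tau_t})(\xi_{\tau_t})\|^2 .
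\]
Because of the truncation, changing from $Q$ to $P$ costs only $\ea$:
\begin{equation}\label{eq:score}
\E_Q[\sqrt{\Ss}\wedge1]\le\ea+\E_P[\sqrt{\Ss}\wedge1]\le\ea+(\E_P\Ss)^{1/2}.
\end{equation}
Combining Lemma~\ref{lem:compare} with \eqref{eq:path}, \eqref{eq:transfer} and \eqref{eq:score} gives
\begin{equation}\label{eq:step3}
\TV(\wh P,\wh Q)\lesssim T^{-2}+h\,\mathcal I+\ea+(\E_P\Ss)^{1/2}+\E_Q[\sqrt{\Sa}\wedge1].
\end{equation}
By (F1) and \eqref{eq:schedule},
\[
\E_P\Ss\le h\sum_t(1-\tau_t)\,\E\|s_t(X_t)-s_t^\star(X_t)\|^2 .
\]
On a fixed schedule, this shows that $(\E_P\Ss)^{1/2}\le\es\sqrt{c_1\log T}$. On the shifted schedule, the same bound holds after averaging over $U$, by Jensen's inequality.

\subsection{Step 4: Controlling the approximation error}

If $\ea=0$ then $\Sa=0$. Assume therefore that $\ea>0$, and put $\ell=\log(e/\ea)\ge1$. Define
\[
R=\frac{P+Q}2,\qquad w_\tau=\frac{p_\tau-q_\tau}{p_\tau+q_\tau}=\tanh\Big(\frac12\log\frac{p_\tau}{q_\tau}\Big).
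\]
Along a path, $w_\tau$ and $\nabla w_\tau$ are evaluated at $\xi_\tau$. By (F2), $1+w_\tau$ is the density of $P$ with respect to $R$ on $[0,\tau]$. Thus $(w_\tau)_{0<\tau<1}$ is a bounded continuous $R$-martingale, and
\begin{equation}\label{eq:w}
\E_R|w_\tau|=\TV(p_\tau,q_\tau)\le\ea,\qquad \nabla w_\tau=\tfrac12(1-w_\tau^2)(b_\tau-m_\tau).
\end{equation}
For $0<\eta\le1/2$, let
\[
\psi_\eta(w)=\eta\sqrt{\eta^2+w^2}-\eta^2,\qquad J_\eta(\tau)=\E_R\big[\psi_\eta''(w_\tau)\,\|\nabla w_\tau\|^2\big].
\]
The second derivative $\psi_\eta''(w)=\eta^3(\eta^2+w^2)^{-3/2}$ is positive, and it is at least $2^{-3/2}$ on $[-\eta,\eta]$. The next lemma bounds both the integral and the height of $J_\eta$.

\begin{lemma}\label{lem:J}
For any two laws $p,q$ on $\R^d$ with $\TV(p,q)\le\ea$,
\[
\int_0^1J_\eta(\tau)\dd\tau\le2\eta\,\ea
\qquad\text{and}\qquad
\sup_{0<\tau<1}\tau(1-\tau)J_\eta(\tau)\lesssim\sqrt d\,\ell\,\eta\,\ea .
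\]
\end{lemma}

Set $\Gamma=\sqrt d\,\ell\log T$ for a fixed schedule and $\Gamma=1$ for the shifted one. In the fixed case, the symbol $\E_U$ below has no effect. In both cases
\begin{equation}\label{eq:riemann}
\E_U\sum_t\Delta_tJ_\eta(\tau_t)\lesssim\Gamma\,\eta\,\ea .
\end{equation}
For a fixed schedule, this follows from \eqref{eq:schedule} and the second bound of Lemma~\ref{lem:J}. For the shifted schedule, it follows from Lemma~\ref{lem:shift} and the first bound.

On the event $\{\max_t|w_{\tau_t}|\le\eta\}$, the identity in \eqref{eq:w} gives, for every $t$,
\[
\|b_{\tau_t}-m_{\tau_t}\|^2\le\tfrac{64}9\|\nabla w_{\tau_t}\|^2\le21\,\psi_\eta''(w_{\tau_t})\|\nabla w_{\tau_t}\|^2 .
\]
By Doob's maximal inequality, this event fails with $R$-probability at most $\ea/\eta$. Markov's inequality and \eqref{eq:riemann} therefore give, for $0<z\le1$,
\[
\E_U\,R\big(\sqrt{\Sa}>z\big)\lesssim\frac{\ea}{\eta}+\frac{\Gamma\eta\,\ea}{z^2}\lesssim\frac{\sqrt\Gamma\,\ea}{z},
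\]
where the last step takes $\eta=z/(2\sqrt\Gamma)\le1/2$. Since $Q\le2R$, integration over $z$ yields
\begin{equation}\label{eq:apprx}
\E_U\E_Q[\sqrt{\Sa}\wedge1]\lesssim\ea+\int_{\ea}^1\frac{\sqrt\Gamma\,\ea}z\dd z\lesssim\sqrt\Gamma\,\ea\,\ell .
\end{equation}
Substituting \eqref{eq:apprx} into \eqref{eq:step3} proves the trajectory bounds of Theorems~\ref{thm:fixed} and~\ref{thm:shift}. The bounds on $\TV(X_0,Y_1)$ then follow from \eqref{eq:decomp} and Step~2. \qed

\begin{remark}[Clipped scores]\label{rem:clip}
\citet{lcw} replace $s_t$ by zero whenever its norm exceeds $\rho_t=C\sqrt{d\log(dT)/(1-\tau_t)}$, for a large constant $C$. At points where $\|s_t^\star\|\le\rho_t/2$, this does not increase $\|s_t-s_t^\star\|$. Tweedie's formula and Jensen's inequality give $\E\exp\big((1-\tau_t)\|s_t^\star(X_t)\|^2/4\big)\le2^{d/2}$, so $\bP(\|s_t^\star(X_t)\|>\rho_t/2)\le T^{-2}$. Clipping thus adds at most $1/T$ to $\E_P[\sqrt{\Ss}\wedge1]$ in \eqref{eq:score}, and both theorems hold for the clipped sampler.
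\end{remark}

\begin{remark}[Mutual information]
In Step~2 one may apply Pinsker's inequality to \eqref{eq:path} in place of \eqref{eq:marginal}. The first term of either theorem can then be replaced by $\sqrt{\mathcal I(\log T)/T}+1/T$. The new approximation terms are therefore compatible with the complexity measure of \citet{ab}.
\end{remark}

\section{Discussion}

With a randomly shifted schedule, DDPM loses only $O(\ea\log(e/\ea))$ when a Gaussian mixture is perturbed by $\ea$ in TV, in any dimension. On the standard fixed schedule it loses $\widetilde O(d^{1/4}\ea)$. Steps 3 and 4 use the mixture structure only through \eqref{eq:path}, so they apply to any reference law for which a pathwise KL bound is available.

Three questions remain. First, we do not know whether the output alone obeys a dimension-free bound on a fixed schedule. By Theorem~\ref{thm:lower}(b), a proof could not proceed by showing that $Y$ and $Y^\GMM$ are close. Second, the exponent in that lower bound is small, and the correct exponent for trajectories lies somewhere between it and $1/4$. Third, we do not know whether the factor $\log(e/\ea)$ in Theorem~\ref{thm:shift} is necessary.

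\appendix

\section{Proofs of the technical lemmas}

\subsection{Proof of Lemma~\ref{lem:shift}}

We have $\theta_T\le-c_0\log T$ and $\theta_1\ge c_0\log T$, which give the two endpoint conditions. Since $T\ge4$ and $c_1=8c_0$, we also have $2\delta\le h\le1$. Hence
\[
\Delta_t=(e^\delta-1)\,\sigma(\theta_t)\big(1-\sigma(\theta_t+\delta)\big)\le2\delta\,\tau_t(1-\tau_t)=2\delta\,\sigma'(\theta_t),
\]
and \eqref{eq:schedule} holds. The variables $\theta_t$ are uniform on intervals of length $\delta$ with disjoint interiors. Therefore
\[
\E_U\sum_t\Delta_tg(\tau_t)\le2\int_\R\sigma'(\theta)g(\sigma(\theta))\dd\theta=2\int_0^1g(\tau)\dd\tau .
\]

\subsection{Proof of Lemma~\ref{lem:disc}}

Extend $\xi_\lambda=\lambda\mu+B_\lambda$ to all $\lambda\ge0$. For $\lambda>0$, let $q_\lambda$ be its density and $m_\lambda$ the posterior mean of $\mu$. Conditionally on $\xi_\lambda=x$, put $D=\mu-m_\lambda(x)$, and define
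\[
\Sigma_\lambda(x)=\E[DD^\top\mid\xi_\lambda=x],\qquad\Theta_\lambda(x)=\E[D^{\otimes3}\mid\xi_\lambda=x],\qquad e_j(\lambda)=\E\tr\big(\Sigma_\lambda(\xi_\lambda)^j\big).
\]
The posterior weights are proportional to $\pi_k\exp(\langle\mu_k,x\rangle-\lambda\|\mu_k\|^2/2)$, so
\[
\nabla m_\lambda=\Sigma_\lambda,\qquad\nabla\Sigma_\lambda=\Theta_\lambda,\qquad\nabla\log q_\lambda(x)=m_\lambda(x)-x/\lambda .
\]
The function $m_\lambda$ and its spatial derivatives are bounded, which justifies the integrations by parts and the use of Girsanov's theorem below.

We use the standard equations of stochastic localization \citep{eldan,benton}. For a Brownian motion $W$ in the filtration of $\xi$,
\[
\mathrm d\xi_\lambda=m_\lambda\dd\lambda+\mathrm dW_\lambda,\qquad \mathrm dm_\lambda=\Sigma_\lambda\dd W_\lambda,\qquad \mathrm d\Sigma_\lambda=\Theta_\lambda\dd W_\lambda-\Sigma_\lambda^2\dd\lambda .
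\]
It\^o's formula gives
\begin{equation}\label{eq:sl}
e_1'=-e_2,\qquad e_2'=\E\|\Theta_\lambda\|_{\mathrm F}^2-2e_3 .
\end{equation}
The I--MMSE identity \citep{guo} states that $\int_0^\Lambda e_1\dd\lambda=2I(\mu;\xi_\Lambda)$. Integrating by parts, we get
\begin{equation}\label{eq:immse}
\int_0^\Lambda\lambda e_2(\lambda)\dd\lambda\le2I(\mu;\xi_\Lambda)\le2\log K\qquad\text{for all }\Lambda>0.
\end{equation}
Finally, convexity of the KL divergence bounds the initialization error:
\begin{equation}\label{eq:init}
\KL\big(q_{\tau_T}\,\|\,\cN(0,\tau_TI_d)\big)\le\tfrac12\tau_T\,\E\|\mu\|^2\le T^{-2}.
\end{equation}

\paragraph{Proof of \eqref{eq:path}.}
The law $\wh Q$ is the law at the grid times of the diffusion whose drift is frozen at $m_{\tau_t}(\xi_{\tau_t})$ on $[\tau_t,\tau_{t-1}]$. By Girsanov's theorem, data processing and \eqref{eq:init},
\begin{align*}
\KL(Q^\circ\,\|\,\wh Q)&\le T^{-2}+\frac12\sum_t\int_{\tau_t}^{\tau_{t-1}}\E\|m_\lambda(\xi_\lambda)-m_{\tau_t}(\xi_{\tau_t})\|^2\dd\lambda\\
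&\le T^{-2}+\frac12\sum_t\Delta_t\int_{\tau_t}^{\tau_{t-1}}e_2(\lambda)\dd\lambda
\le T^{-2}+\frac h2\int_0^1\lambda e_2(\lambda)\dd\lambda .
\end{align*}
The second line uses the It\^o isometry and $\Delta_t\le h\tau_t$. Now apply \eqref{eq:immse} with $\Lambda=1$.

\paragraph{Proof of \eqref{eq:marginal}.}
Define the vector field
\[
a_\lambda(x)=\frac{\dv(q_\lambda\Sigma_\lambda)(x)}{q_\lambda(x)}=\E\big[D\|D\|^2\mid\xi_\lambda=x\big]+\Sigma_\lambda(x)\big(m_\lambda(x)-x/\lambda\big),
\]
where the divergence is taken row by row. Let $A(\lambda)=\E\|a_\lambda(\xi_\lambda)\|^2$. We claim that
\begin{equation}\label{eq:claim}
\int_0^\infty\lambda^2A(\lambda)\dd\lambda\lesssim\log^2(2K),
\end{equation}
and we prove this at the end of the subsection.

Fix $t$, and write $\tau=\tau_t$, $\tau'=\tau_{t-1}$ and $\Delta=\Delta_t$. For $r\in[\tau,\tau']$, the law of $r\mu+\sqrt\tau G$ solves the continuity equation with the bounded Lipschitz velocity field
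\[
v_r(x)=\E[\mu\mid r\mu+\sqrt\tau G=x]=m_\lambda(rx/\tau),\qquad\lambda=r^2/\tau .
\]
Let $\dot x_r=v_r(x_r)$ with $x_\tau\sim q_\tau$. Then $x_r$ has the law of $r\mu+\sqrt\tau G$. In particular, $rx_r/\tau\sim q_\lambda$ and $x_{\tau'}+\sqrt\Delta\,Z_t\sim q_{\tau'}$.

Use the transition $x_\tau\mapsto x_{\tau'}+\sqrt\Delta\,Z_t$ at every step, starting from $q_{\tau_T}$. This gives a Markov chain with the exact marginals $q_{\tau_t}$, whose Gaussian transitions have the same covariances as those of $\wh Q$. Since $v_\tau=m_\tau$, the chain rule, data processing and \eqref{eq:init} give
\begin{equation}\label{eq:chain}
\KL(X_1^\GMM\,\|\,Y_1^\GMM)\le T^{-2}+\sum_tk_t,\qquad k_t=\frac{\E\|x_{\tau'}-x_\tau-\Delta\,\dot x_\tau\|^2}{2\Delta}.
\end{equation}

We next compute $\ddot x_r$. The posterior weights defining $v=v_r(x_r)$ are proportional to
\[
\pi_k\exp\big((r\langle\mu_k,x_r\rangle-r^2\|\mu_k\|^2/2)/\tau\big).
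\]
With $D_k=\mu_k-v$, the derivative of this exponent along the flow is
\[
\frac{\langle\mu_k,x_r\rangle+r\langle\mu_k,v\rangle-r\|\mu_k\|^2}\tau=\frac{\langle D_k,x_r-rv\rangle-r\|D_k\|^2}\tau+(\text{a term independent of }k).
\]
The derivative of the posterior mean is the posterior covariance of $\mu$ with this quantity. Hence
\[
\ddot x_r=-\frac r\tau\,a_\lambda(rx_r/\tau).
\]
Taylor's formula and the Cauchy--Schwarz inequality now give
\[
k_t\le\frac{\Delta^2}6\int_\tau^{\tau'}\frac{r^2}{\tau^2}A(r^2/\tau)\dd r\le\frac h6\cdot\frac{\Delta_t}{\tau_t}\int_{\tau_t}^{(1+h)^2\tau_t}\lambda^2A(\lambda)\dd\lambda .
\]
The last step uses $\mathrm d\lambda=2r\dd r/\tau$, $r\le(1+h)\tau\le2\tau$, and $\Delta^2\le h(\Delta/\tau)\lambda^2$.

For a given $\lambda$, consider the indices $t$ with $\tau_t\le\lambda\le(1+h)^2\tau_t$. Their intervals $[\tau_t,\tau_{t-1}]$ have disjoint interiors and lie in $[\lambda/(1+h)^2,(1+h)\lambda]$. The sum of $\Delta_t/\tau_t$ over these indices is thus at most $(1+h)^3-1\le7h$. It follows that $\sum_tk_t\le\frac76h^2\int_0^\infty\lambda^2A\dd\lambda$. Together with \eqref{eq:claim} and \eqref{eq:chain}, this proves \eqref{eq:marginal}.

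\paragraph{Proof of Claim~\eqref{eq:claim}.}
For a smooth vector field $V$ that is bounded together with its derivatives, two integrations by parts give
\[
\E_{q_\lambda}\big(\dv V+\langle V,\nabla\log q_\lambda\rangle\big)^2=\E_{q_\lambda}\big[\tr\big((\nabla V)^2\big)-V^\top(\nabla^2\log q_\lambda)V\big].
\]
Sum this identity over the rows of $\Sigma_\lambda$. The tensor $\Theta_\lambda$ is symmetric and $\nabla^2\log q_\lambda=\Sigma_\lambda-I_d/\lambda$, so \eqref{eq:sl} yields
\[
A=\E\|\Theta_\lambda\|_{\mathrm F}^2-e_3+e_2/\lambda=e_2'+e_3+e_2/\lambda .
\]
Consequently
\[
\int_0^\Lambda\lambda^2A\dd\lambda=\Lambda^2e_2(\Lambda)-\int_0^\Lambda\lambda e_2\dd\lambda+\int_0^\Lambda\lambda^2e_3\dd\lambda .
\]
By \eqref{eq:immse}, $\liminf_{\Lambda\to\infty}\Lambda^2e_2(\Lambda)=0$. It therefore suffices to bound $\int_0^\infty\lambda^2e_3\dd\lambda$.

Let $\mu'$ and $\mu''$ be independent draws from the posterior given $\xi_\lambda$. Put $\rho=\lambda\|\mu'-\mu''\|^2$ and $L=16\log K$. Split
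\[
\lambda\Sigma_\lambda=\tfrac\lambda2\,\E[(\mu'-\mu'')(\mu'-\mu'')^\top\mid\xi_\lambda]=M_1+M_2
\]
according to whether $\rho\le L$ or $\rho>L$. Both matrices are positive semidefinite. Moreover $M_1\preceq\lambda\Sigma_\lambda$, $M_1\preceq(L/2)I_d$ and $\tr M_2=\frac12\E[\rho\ind\{\rho>L\}\mid\xi_\lambda]$. The triangle inequality for the Schatten $3$-norm and Jensen's inequality give
\begin{equation}\label{eq:cube}
\lambda^3e_3\le4\,\E\big[\tr (M_1^3)+(\tr M_2)^3\big]\le2L\lambda^2e_2+\tfrac12\E[\rho^3\ind\{\rho>L\}].
\end{equation}
Let $f_i$ be the density of $\cN(\lambda\mu_i,\lambda I_d)$. The two draws have labels $(i,j)$ with probability
\[
\int\frac{\pi_if_i\,\pi_jf_j}{q_\lambda}\le\int\sqrt{\pi_if_i\,\pi_jf_j}=\sqrt{\pi_i\pi_j}\,e^{-\lambda\|\mu_i-\mu_j\|^2/8}.
\]
For each pair with $\mu_i\ne\mu_j$, substitute $u=\lambda\|\mu_i-\mu_j\|^2$. Since $\sum_{i,j}\sqrt{\pi_i\pi_j}\le K=e^{L/16}$,
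\[
\int_0^\infty\E[\rho^3\ind\{\rho>L\}]\frac{\mathrm d\lambda}\lambda\le K\int_L^\infty u^2e^{-u/8}\dd u\le\int_0^\infty u^2e^{-u/16}\dd u\lesssim1 .
\]
Divide \eqref{eq:cube} by $\lambda$, integrate, and use \eqref{eq:immse}. This gives $\int_0^\infty\lambda^2e_3\dd\lambda\le64\log^2K+O(1)$, which proves the claim.

\subsection{Proof of Lemma~\ref{lem:compare}}

The two chains have the same initial law, and their Gaussian transitions have the same covariances. Under $\wh Q$, with driving noises $Z_t$,
\[
\frac{\mathrm d\wh P}{\mathrm d\wh Q}=e^{M-S/2},\qquad M=\sum_t\sqrt{\Delta_t}\,\big\langle\wh b_t(y_t)-m_{\tau_t}(y_t),Z_t\big\rangle .
\]
All expectations in this proof are under $\wh Q$. We have
\[
\TV(\wh P,\wh Q)=\E(1-e^{M-S/2})_+\le\E[|M|\wedge1]+\E[(S/2)\wedge1],
\]
and $(S/2)\wedge1\le\sqrt S\wedge1$.

For the first term we use the stopping argument of \citet{lenglart}. Let $S_t$ be the part of the sum $S$ over the indices $T,T-1,\dots,t$. It is determined before $Z_t$ is drawn. For $z>0$, let $M^z$ be the sum $M$ with its $t$-th term multiplied by $\ind\{S_t\le z^2\}$. Then $M^z=M$ on $\{S\le z^2\}$, and orthogonality of martingale increments gives $\E(M^z)^2\le\E[S\wedge z^2]$. Thus
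\[
\bP(|M|>z)\le\bP(\sqrt S>z)+\E[(S/z^2)\wedge1].
\]
Integrate over $z\in(0,1)$ and use $\int_0^1((S/z^2)\wedge1)\dd z\le2(\sqrt S\wedge1)$. The result is $\E[|M|\wedge1]\le3\E[\sqrt S\wedge1]$, and the lemma follows.

\subsection{Proof of Lemma~\ref{lem:J}}

Write $\psi=\psi_\eta$. This function is convex with $\psi(0)=\psi'(0)=0$ and $|\psi'|\le\eta$. Hence
\begin{equation}\label{eq:psi}
0\le\psi(w)\le\eta|w|,\qquad0\le w\psi'(w)-\psi(w)\le\eta|w| .
\end{equation}
Let $\Psi(\tau)=\E_R\,\psi(w_\tau)$. By \eqref{eq:w} and \eqref{eq:psi}, $0\le\Psi\le\eta\,\ea$.

\paragraph{The integral bound.}
By (F2), $R$ is equivalent to Wiener measure on $[0,\tau]$ for each $\tau<1$. The function $(\tau,x)\mapsto w_\tau(x)$ is smooth on $(0,1)\times\R^d$. The bounded martingale $w_\tau$ therefore has quadratic variation $\|\nabla w_\tau\|^2\dd\tau$, and It\^o's formula gives
\begin{equation}\label{eq:ito}
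\Psi(\tau'')-\Psi(\tau')=\frac12\int_{\tau'}^{\tau''}J_\eta(\tau)\dd\tau\qquad(0<\tau'<\tau''<1).
\end{equation}
Letting $\tau'\downarrow0$ and $\tau''\uparrow1$ proves the first bound.

\paragraph{The pointwise bound.}
We differentiate $\Psi$ in a second way. Under $R$ we have $\xi_\tau/\tau=X_0+\sqrt v\,G$, where $v=(1-\tau)/\tau$ and $X_0\sim(p+q)/2$. Put
\[
f_v=\tfrac12(p+q)*\phi_v,\qquad g_v=\tfrac12(p-q)*\phi_v .
\]
In the rescaled variable $x=\xi_\tau/\tau$, we have $w=g_v/f_v$ and $\Psi=\int f_v\,\psi(w)\dd x$. For each $x$,
\[
\partial_v\big[f_v\psi(w)\big]=\psi'(w)\,\partial_vg_v-\big(w\psi'(w)-\psi(w)\big)\,\partial_vf_v .
\]
Now $\partial_v\phi_v(x)=\phi_v(x)(\|x\|^2/v-d)/(2v)$, and the measure $\frac12|p-q|$ has mass at most $\ea$. With $\Xi=\|G\|^2-d$, the bounds \eqref{eq:psi} and $|\psi'|\le\eta$ give
\[
2v\int\big|\partial_v[f_v\psi(w)]\big|\dd x\le\eta\,\ea\,\E|\Xi|+\eta\,\E\big[|w_\tau|\,|\Xi|\big].
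\]
Gaussian hypercontractivity gives $\|\Xi\|_{L^k}\le(k-1)\sqrt{2d}$ for $k\ge2$. Take $k=2\ell$. Since $|w_\tau|\le1$, H\"older's inequality and \eqref{eq:w} yield
\[
\E\big[|w_\tau|\,|\Xi|\big]\le\ea^{1-1/k}\,\|\Xi\|_{L^k}\le\sqrt e\,\ea\cdot2\ell\sqrt{2d}.
\]
By Fubini's theorem, $\Psi$ is locally Lipschitz in $v$, and $|v\,\mathrm d\Psi/\mathrm dv|\lesssim\sqrt d\,\ell\,\eta\,\ea$ almost everywhere. Since $\tau(1-\tau)\,\mathrm d\Psi/\mathrm d\tau=-v\,\mathrm d\Psi/\mathrm dv$, identity \eqref{eq:ito} gives the second bound for almost every $\tau$.

Finally, $J_\eta(\tau)$ is the integral over $\R^d$ of a nonnegative function that is continuous in $\tau$. By Fatou's lemma $J_\eta$ is lower semicontinuous, so the bound holds for every $\tau\in(0,1)$.

\section{Proof of Theorem~\ref{thm:lower}}

For part (a), take $p=(1-\ea)\cN(0,I_d)+\ea\delta_0$, where $\delta_0$ is the point mass at the origin. The output of \eqref{eq:ddpm} has a density, so it gives the origin probability zero.

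For part (b), note that $\tau_1-\tau_T\ge1/2$. Choose $t\ge2$ with $\Delta_t\ge1/(2T)$, and put $\tau=\tau_t$. In what follows $\xi\sim\cN(0,\tau I_d)$, which is the law of $y_t$ under $\wh Q$ because $m\equiv0$. We construct a likelihood ratio that has bounded moments but a large gradient. The recursion is that of a directed polymer on a hierarchical lattice \citep{derrida}.

\paragraph{Construction.}
Consider functions of the form
\begin{equation}\label{eq:u}
u(\xi)=\int\exp\big(\langle a,\xi\rangle-\tau\|a\|^2/2\big)\,\nu(\mathrm da),
\end{equation}
where $\nu$ is a finitely supported probability measure. They are positive and have mean one. The class is closed under averages, and under products of functions of disjoint sets of coordinates.

Let $C_0=e^{10}$, and let $N\ge C_0$ be a sufficiently large even absolute constant. Since $e<3$ and $e^{3/2}>4$, there is $V\in(2,3)$ with $(1+V/N)^{N/2}=1+V$. Let $u_0=\exp(a\xi^{(1)}-\tau a^2/2)$, where $\xi^{(1)}$ is the first coordinate and $\tau a^2=\log(1+V)$.

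Given $u_n$, let $\overline u$ be the average of $N$ copies of $u_n$, and let $u_{n+1}=\prod_{i=1}^{N/2}\overline u_i$ be the product of $N/2$ copies of $\overline u$. All copies use disjoint coordinates. Thus $u_n$ has the form \eqref{eq:u} and uses $(N^2/2)^n$ coordinates.

\paragraph{Moment bounds.}
Put $\gamma_n=\E\|\nabla u_n\|^2$. We show by induction that
\begin{equation}\label{eq:ind}
\E u_n^2=1+V,\qquad\E u_n^4\le C_0,\qquad\gamma_n\ge(5/4)^n,\qquad\E\|\nabla u_n\|^4\le C_0\gamma_n^2 .
\end{equation}
For $n=0$ we have $\E u_0^2=1+V$, $\E u_0^4=(1+V)^6\le C_0$, $\gamma_0=a^2(1+V)\ge1$ and $\E\|\nabla u_0\|^4=(1+V)^4\gamma_0^2$.

Assume \eqref{eq:ind} for $n$. Expanding around the mean gives
\[
\E\overline u^2=1+V/N,\qquad\E\overline u^4=1+6V/N+O(N^{-2})\le1+20/N,
\]
where the implied constant depends only on $C_0$. Raising these to the power $N/2$ gives the first two statements for $n+1$.

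Because the coordinates are disjoint,
\[
\|\nabla u_{n+1}\|^2=\sum_i\|\nabla\overline u_i\|^2\prod_{j\ne i}\overline u_j^2,
\]
and $\|\nabla\overline u\|^2$ is $N^{-2}$ times a sum of $N$ independent copies of $\|\nabla u_n\|^2$. Taking expectations gives
\[
\gamma_{n+1}=\frac N2\cdot\frac{\gamma_n}N\Big(1+\frac VN\Big)^{N/2-1}=\frac{1+V}{2(1+V/N)}\,\gamma_n\ge\frac54\gamma_n .
\]
Minkowski's inequality and independence give
\[
\E\|\nabla u_{n+1}\|^4\le\frac{N^2}4\,C_0\,\E\|\nabla\overline u\|^4\le\frac{C_0}4\Big(\gamma_n^2+\frac{C_0\gamma_n^2}N\Big)\le C_0\gamma_{n+1}^2 .
\]
This completes the induction.

\paragraph{Conclusion.}
Take the largest $n\ge0$ with $(N^2/2)^n\le d$. Then $\gamma_n\gtrsim d^{2c'}$ for an absolute constant $c'>0$. The Paley--Zygmund inequality gives $\bP(\|\nabla u_n\|^2\ge\gamma_n/2)\ge1/(4C_0)$, and Markov's inequality gives $\bP(u_n>8C_0)\le1/(8C_0)$.

Let $\nu$ represent $u_n$ in \eqref{eq:u}, and take
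\[
p=(1-\ea)\,\cN(0,I_d)+\ea\,\nu*\cN(0,I_d).
\]
Then $\TV(p,q)\le\ea$ and $p_\tau/\phi_\tau=1-\ea+\ea u_n$. With probability at least $1/(8C_0)$, therefore,
\[
\|b_\tau(\xi)\|=\frac{\ea\|\nabla u_n(\xi)\|}{1-\ea+\ea u_n(\xi)}\gtrsim d^{c'}\ea .
\]
Let $\mathsf K$ and $\mathsf K'$ be the transition kernels of $\wh P$ and $\wh Q$ at step $t$. By \eqref{eq:euler},
\[
\TV\big(\mathsf K(\xi,\cdot),\mathsf K'(\xi,\cdot)\big)\gtrsim1\wedge\big(\sqrt{\Delta_t}\,\|b_\tau(\xi)\|\big).
\]
Consider the law of $(y_t,y_{t-1})$ obtained by drawing $y_t$ as under $\wh Q$ and then applying $\mathsf K$. It is within $\TV(\wh P,\wh Q)$ of the law of this pair under $\wh P$, and hence within $2\TV(\wh P,\wh Q)$ of its law under $\wh Q$. It follows that
\[
2\,\TV(\wh P,\wh Q)\ge\E\,\TV\big(\mathsf K(\xi,\cdot),\mathsf K'(\xi,\cdot)\big)\gtrsim\min\big\{1,\;d^{c'}\ea/\sqrt T\big\}.
\]
All constants in this appendix are absolute, so part (b) follows. \qed

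\end{document}
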